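# Algebraic rules for the Levenberg–Marquardt parameter and the dependence of least-squares complexity on the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the number of evaluations needed to reach $\|J^TF\|\le\varepsilon$ depends on the Jacobian $J$ of a residual $F:\mathbb R^n\to\mathbb R^m$. We assume exact arithmetic and that $J$ is globally $L$-Lipschitz. Let $A=Lr^3/\varepsilon^2$, where $r$ bounds the initial residual norm. Levenberg–Marquardt methods whose parameter stays between two positive multiples of $\|F\|$ can need a number of iterations linear in $\|J(x_0)\|$, even for $m=n=2$. We give an algebraic rule that, for known $L$, needs at most $\min\{m,n\}+64A$ steps, whatever the size of the Jacobian. No algorithm can guarantee fewer than $\min\{m,n\}$. We also attach to each matrix an integer $d$, which counts the widely separated scales among its singular values. For problems with that initial Jacobian, the optimal worst-case count lies between $d-2$ and $d+129A+9$. Starting from an underestimate of $L$ adds only a logarithmic term to the last bound. Both lower bounds for general algorithms allow randomization.

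**Keywords** Nonlinear least-squares problems · Levenberg–Marquardt method · Regularization · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have an $L$-Lipschitz Jacobian $J$, and consider the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|F(x)\|^2 .$$

Its gradient is $g(x)=J(x)^TF(x)$, and $x$ is *$\varepsilon$-stationary* if $\|g(x)\|\le\varepsilon$. The Levenberg–Marquardt (LM) method [9, 10] looks for such a point by minimizing the squared norm of the linearized residual plus a term $\mu\|s\|^2$. Taking $\mu$ proportional to $\|F(x)\|$ gives quadratic convergence to zeros under an error bound condition [6]. Karas, Santos and Svaiter [8] derived explicit rules of this kind that guarantee acceptance of the full step.

Neither the rules of [8] nor the step estimate behind them involve the size of $J$. The complexity bound in [8, Proposition 4.4] does, through $\sup_k\|J(x_k)\|^2$. Since a large linear part of $F$ changes $J$ and leaves $L$ unchanged, it is natural to ask how much of this dependence is real, and whether another rule can remove it. To compare results, fix $r\ge\|F(x_0)\|$, write $J_0=J(x_0)$, and set

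$$A=\frac{Lr^3}{\varepsilon^2},\qquad B=\frac{\|J_0\|\,r}{\varepsilon},\qquad q=\min\{m,n\}. \tag{1}$$

With $\|J_0\|$ replaced by a uniform bound on $\|J\|$, the estimates of Ueda and Yamashita [15] and of Marumo, Okuno and Takeda [11] are of order $A+B^2$. The latter authors then removed the Jacobian from the leading term, which is $O(A)$ as $\varepsilon\to0$ [12]. Marumo and Takeda [13] obtained the same leading term without acceptance tests. Their Lemma 8 displays a second term, which accounts for order $B$ iterations.

If stationarity is measured by the length of a regularized step, bounds free of $\|J\|$ are known [5, 14], and Yudin and Gasnikov [16] proved matching lower bounds. However, converting that measure into a gradient norm costs a factor $1+\|J\|^2/(L\|F\|)$ [16, Lemma 5].

Here we determine the dependence on the Jacobian up to an additive term $O(1+A)$. First, we propose a rule that, for known $L$, reaches an $\varepsilon$-stationary point in at most

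$$q+64A$$

steps. To our knowledge, this is the first bound for this task that holds for every tolerance and does not involve the size of the Jacobian. The term $q$ is exact: when $A<1/64$, the optimal worst-case number of steps equals $q$.

Second, we treat each initial Jacobian separately. We define its *depth* $d$ by a recursion over its singular values, and prove that the optimal worst-case count $\mathcal N(J_0)$ satisfies

$$d-2\ \le\ \mathcal N(J_0)\ \le\ d+129A+9 .$$

The same rule gives the upper bound. The depth is at most the rank of $J_0$, and it is less than $1+\log_4\log_2B$ when $B>2$. Third, we show that a change of rule is necessary. Rules that keep $\mu$ between two positive multiples of $\|F\|$ take order $B$ iterations on a quadratic map of depth one.

Once the steps are short, our rule increases $\mu$ rapidly, so that each step corrects the linearization error of the previous one. This is related to second-order corrections [7] and to the use of increasing regularization to make gradients small in convex optimization [1]. The lower bounds use a chain in which each evaluation reveals one new coordinate, a technique found in [3]. Doubly logarithmic lower bounds in the accuracy are known for second-order convex optimization [2] and for nonlinear equations (see the account in [16]).

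Section 2 contains the one-step estimates and the definition of depth. The algorithm is stated in Sect. 3 and its complexity is bounded in Sect. 4. Section 5 gives lower bounds for arbitrary algorithms, Sect. 6 treats rules proportional to the residual, and Sect. 7 closes with some remarks.

## 2 Technical results

Vector norms are Euclidean and matrix norms are the induced ones. Throughout, $L,r,\varepsilon>0$ and

$$\|J(x)-J(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

For $\mu>0$ define

$$s(x,\mu)=-\big(J(x)^TJ(x)+\mu I\big)^{-1}g(x),\qquad \chi(x,\mu)=\mu\|s(x,\mu)\| .$$

In this section we abbreviate $F=F(x)$, $J=J(x)$, $g=g(x)$ and $s=s(x,\mu)$. The definition of $s$ gives

$$J^T(F+Js)=-\mu s,\qquad \|F+Js\|^2+\mu\|s\|^2=\|F\|^2+\langle g,s\rangle\le\|F\|^2-\mu\|s\|^2 . \tag{3}$$

Our acceptance test is

$$\|F(x+s)\|^2\le\|F(x)\|^2+\langle g(x),s\rangle . \tag{4}$$

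We begin with a standard consequence of (2), see [4, Lemma 4.1.12].

**Lemma 2.1** *The vector $R=F(x+s)-F-Js$ satisfies $\|R\|\le L\|s\|^2/2$.*

The first assertion below appears in [8, Theorem 2.5] with a slightly larger threshold, and in this form in [11, Lemma 1].

**Lemma 2.2** (Full step) *Let $F\ne0$. If $\mu\ge L\|F\|$, then (4) holds. If (4) holds and $\mu\ge\gamma\|F\|$ for some $\gamma>0$, then*

$$\|s\|^2\le\frac2\gamma\big(\|F(x)\|-\|F(x+s)\|\big). \tag{5}$$

*Proof* Put $\rho=\|F+Js\|$ and $h=(\rho^2+\mu\|s\|^2)^{1/2}$. By (3), $\rho\le h\le\|F\|$. If $\mu\ge L\|F\|$, then

$$\|F(x+s)\|\le\rho+\frac{\mu\|s\|^2}{2\|F\|}=\rho+\frac{(h-\rho)(h+\rho)}{2\|F\|}\le h,$$

which is (4). For the second assertion, (3) and (4) give

$$\gamma\|F\|\|s\|^2\le\|F\|^2-\|F(x+s)\|^2\le2\|F\|\big(\|F\|-\|F(x+s)\|\big).\qquad\square$$

The next decomposition is used for the local analysis in [8, Proposition 5.1]. We keep its two terms separate.

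**Lemma 2.3** (Gradient after a step) *We have $g(x+s)=e+J(x+s)^TR$, where $R$ is as in Lemma 2.1 and $\|e\|\le(\mu+L\|F\|)\|s\|$.*

*Proof* Take $e=J(x+s)^T(F+Js)$. By (3), $e=-\mu s+(J(x+s)-J)^T(F+Js)$ and $\|F+Js\|\le\|F\|$. Now use (2). □

**Definition 2.4** For $t,\tau>0$, the point $x$ is *$(t,\tau)$-split* if $g(x)=e+J(x)^TR$ for some vectors $e$ and $R$ with $\|e\|+t\|R\|\le\tau$.

At a split point the gradient may be very large. The following lemma, on which our rule is based, provides a large $\mu$ for which $\chi(x,\mu)$ is nevertheless small.

**Lemma 2.5** *Suppose that $x$ is $(t,\tau)$-split and $\|g\|>\tau$. Then $J$ has a singular value greater than $t$. If $\sigma$ is the least such value, then $\chi(x,t\sigma)\le\tau$.*

*Proof* If $\|J\|\le t$, then $\|g\|\le\tau$, which proves the first claim. Let $\sigma_i$ denote the singular values of $J$. The singular value decomposition shows that

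$$\chi(x,\mu)=\big\|\mu(J^TJ+\mu I)^{-1}(e+J^TR)\big\|\le\|e\|+\|R\|\max_i\frac{\mu\sigma_i}{\sigma_i^2+\mu}. \tag{6}$$

Each quotient is at most $\min\{\sigma_i,\mu/\sigma_i\}$, and each $\sigma_i$ satisfies $\sigma_i\le t$ or $\sigma_i\ge\sigma$. For $\mu=t\sigma$ the maximum is therefore at most $t$. □

Inequality (6) holds for any decomposition of $g$. With $e=0$ and $R=F$ it gives the estimate of [8, Theorem 2.5],

$$\chi(x,\mu)\le\tfrac12\sqrt\mu\,\|F\|. \tag{7}$$

We now introduce the quantity that governs the dependence on the Jacobian.

**Definition 2.6** (Depth) Given $J_0\in\mathbb R^{m\times n}$ and $L,r,\varepsilon$, let $\Sigma$ be the set of singular values of $(r/\varepsilon)J_0$, and let $a=\min\{A,1\}$. Denote by $S(\theta)$ the least element of $\Sigma$ greater than $\theta$, when there is one. Set

$$\theta_0=2,\qquad \theta_{i+1}=\frac{\theta_i^2\,S(\theta_i)^2}{a}. \tag{8}$$

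The *depth* $d$ of $J_0$ is the first index $i$ for which no element of $\Sigma$ exceeds $\theta_i$.

For example, if $\Sigma\subset[0,2]\cup[b,4b^2]$ with $b>2$, then $d\le1$, however large $b$ is.

**Lemma 2.7**

1. *We have $\theta_i\ge2^{4^i}$ for $i\le d$, and $d\le\operatorname{rank}J_0$. If $B\le2$ then $d=0$, and otherwise $d<1+\log_4\log_2B$.*
2. *For each $p\ge1$ there is a $p\times p$ matrix of depth $p$ with $\log_2B\le4^p\big(1+\log_2(1/a)\big)$.*

*Proof* By (8), $\theta_{i+1}\ge\theta_i^4$ and $\theta_{i+1}>S(\theta_i)$. Hence $S(\theta_0),\dots,S(\theta_{d-1})$ are distinct and positive, and $2^{4^{d-1}}\le\theta_{d-1}<B$ when $d\ge1$. This proves item 1.

For item 2, let $\theta_{i+1}=4\theta_i^4/a$ and $\Sigma=\{2\theta_0,\dots,2\theta_{p-1}\}$. Then $S(\theta_i)=2\theta_i$ for $i<p$, so $d=p$. With $\lambda=\log_2(1/a)$, induction gives $3\log_2\theta_i=4^i(5+\lambda)-2-\lambda$. The bound follows from $B=2\theta_{p-1}$. □

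**Remark 2.8** (Scaling) Replace $F$ by $x\mapsto F(x_0+r^2x/\varepsilon)/r$. This divides $g$ and $\chi$ by $\varepsilon$, provided that $\mu$ is multiplied by $(r/\varepsilon)^2$. It multiplies $J$ by $r/\varepsilon$ and $L$ by $r^3/\varepsilon^2$, and it preserves $A$, $B$ and $d$. All the rules below commute with this change, with $t$ scaled as $J$ and with $\gamma,\delta,D$ scaled as $L$. In proofs we may therefore assume

$$x_0=0,\qquad r=\varepsilon=1,\qquad L=A. \tag{9}$$

## 3 The algorithm

The method keeps an estimate $\gamma$ of a multiple of $L$, a *level* $j$, and a threshold $t$ for the singular values. It uses the targets

$$\tau_j=(1-2^{-j-1})\,\varepsilon,\qquad j=0,1,\dots$$

**Algorithm 1.**

```
Input: x₀ ∈ ℝⁿ, ε > 0, γ₀ > 0.
 1. x ← x₀,  γ ← γ₀,  j ← 0
 2. while ‖g(x)‖ > ε do
 3.     if j = 0 then t ← max{ √(γ‖F(x)‖), ε/(2‖F(x)‖) }
 4.     σ ← least singular value of J(x) greater than t  (σ ← t if none)
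 5.     if χ(x, tσ) ≤ τ_j then μ ← tσ else μ ← t²
 6.     if j ≥ 1 and χ(x, μ) > τ_j then
 7.         γ ← 2^j γ,  j ← 0
 8.     else
 9.         s ← s(x, μ);  evaluate F and J at x + s
10.         if (4) fails then
11.             γ ← 2^(j+1) γ,  j ← 0
12.         else
13.             if χ(x, μ) ≤ τ_j then { t ← 4^(1−j) μ²/(γε),  j ← j + 1 }
14.             x ← x + s
15.         end if
16.     end if
17. end while
```

The following comments also fix some terminology.

(i) Inside the loop $F(x)\neq0$, so the algorithm is well defined. We always have $\mu\ge t^2$, and $\|F(x)\|$ never increases. One singular value decomposition of $J(x)$ supplies $\sigma$, $\chi$ and $s$.

(ii) Steps 7 and 11 are *restarts*. An accepted step is a *correction of level $j$* if it passes the test in Step 13, and is *ordinary* otherwise. Ordinary steps occur only at level 0. A *run* is a maximal sequence of consecutive corrections of levels $0,1,2,\dots$. It can end only with a restart or with termination. Thus at most one run does not end with a restart, and we call it the *final run*.

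(iii) We assume $\gamma_0\le16L$. This loses no generality, since otherwise $\gamma_0/16$ is also a Lipschitz constant and can be used as $L$.

Let $K$ be the number of executions of Step 9, that is, the number of evaluations after the one at $x_0$. Put

$$\ell=\log_2(32L/\gamma_0)\ge1 .$$

Level $j$ is called *safe* if $2^j\gamma\ge16L$.

For the rest of this section we assume (9). Within a run $\gamma$ is constant, and we write $z_j,t_j,\mu_j,s_j$ for the values of $x,t,\mu,s$ at level $j$. We also set $f=\|F(z_0)\|\le1$ and $\kappa=(\gamma/2)^{1/3}$, so that Step 13 reads

$$t_{j+1}=2^{1-2j}\mu_j^2/\kappa^3 . \tag{10}$$

**Proposition 3.1** *In every run, $t_0\ge1/2$, $t_j\ge2^j\kappa$ and $t_{j+1}\ge2^{j+1}t_j$.*

*Proof* Step 3 gives $t_0\ge1/(2f)\ge1/2$ and $t_0^3\ge\gamma f/(2f)=\kappa^3$. If $t_j\ge2^j\kappa$, then (10) and $\mu_j\ge t_j^2$ yield $t_{j+1}\ge2^{1-2j}(t_j/\kappa)^3t_j\ge2^{j+1}t_j$. The result follows by induction. □

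**Proposition 3.2** *Suppose that level $j$ is safe.*

1. *Any step tried at level $j$ satisfies (4).*
2. *If this step is a correction, then $L\|s_j\|\le t_j/8$ and $z_{j+1}$ is $(t_{j+1},\tau_{j+1})$-split.*
3. *In that case, either the algorithm stops at $z_{j+1}$, or it takes a correction with $\mu_{j+1}=t_{j+1}\sigma$, where $\sigma$ is the least singular value of $J(z_{j+1})$ greater than $t_{j+1}$.*

*Proof* By Step 3 and Proposition 3.1,

$$\mu_j\ge t_j^2\ge4^j\gamma f\ge2^{j+4}Lf\ge 2^{j+4}L\|F(z_j)\| . \tag{11}$$

For $j=0$ this applies to every trial step. Item 1 follows from Lemma 2.2.

A correction satisfies $\mu_j\|s_j\|\le\tau_j<1$. Since $L\le2^{j-4}\gamma=2^{j-3}\kappa^3$, we obtain

$$L\|s_j\|\le2^{j-3}(\kappa/t_j)^3\,t_j\le t_j/8 .$$

Let $e$ and $R$ be given by Lemma 2.3. From (11), (10) and Lemma 2.1,

$$\|e\|\le\tau_j+2^{-j-4},\qquad t_{j+1}\|R\|\le\frac{2^{1-2j}\mu_j^2}{\kappa^3}\cdot\frac{L}{2\mu_j^2}\le2^{-j-3}.$$

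As $\tau_{j+1}=\tau_j+2^{-j-2}$, item 2 follows. Item 3 is a consequence of item 2, Lemma 2.5, and item 1 at the safe level $j+1$. □

Let $N_o$ be the number of ordinary steps. Let $N_r$ be the number of evaluations spent on rejected steps and on runs that end with a restart. Then $K$ is $N_o+N_r$ plus the length of the final run, if there is one.

**Proposition 3.3**

1. *We always have $\gamma\le32L$, and $N_r\le\ell$. If there is a final run and $j_0$ is the least safe level for its value of $\gamma$, then $N_r+j_0\le\ell$. If $\gamma_0=16L$, no restart occurs.*
2. *Each ordinary step uses $\mu=\gamma\|F(x)\|$ and decreases $\|F\|^3$ by more than $1/(4\gamma)$. Hence $N_o\le128A$.*

*Proof* A restart in Step 7 at level $j$ adds $j$ to $N_r$ and multiplies $\gamma$ by $2^j$. By Proposition 3.2, level $j-1$ was not safe. A restart in Step 11 adds $j+1$ to $N_r$ and multiplies $\gamma$ by $2^{j+1}$, and level $j$ was not safe. In both cases the old value of $\gamma$ is less than $16L$ and the new value is less than $32L$.

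It follows that there are finitely many restarts, and that the last value of $\gamma$ is $2^{N_r}\gamma_0$. This value satisfies $2^{j_0}\gamma\le32L$, by the minimality of $j_0$. This proves item 1.

An ordinary step has $\chi(x,\mu)>1/2$, so $\mu=t^2$. By (7), $t>1/\|F(x)\|$, and Step 3 then forces $t^2=\gamma\|F(x)\|$. Using (3) and (4),

$$\|F(x)\|^3-\|F(x+s)\|^3\ge\|F(x)\|\,\mu\|s\|^2=\frac{\chi(x,\mu)^2}{\gamma}>\frac1{4\gamma}.$$

Since $\|F(x_0)\|\le1$ and $\gamma\le32A$, the bound on $N_o$ follows. □

## 4 General complexity analysis

It remains to bound the length of the final run. Our first argument shows that, at safe levels, the threshold overtakes a singular value at every correction made from a split point.

**Theorem 4.1** *Assume (2), $\|F(x_0)\|\le r$ and $0<\gamma_0\le16L$. Then Algorithm 1 stops at an $\varepsilon$-stationary point, with $K\le q+128A+\ell+1$. If $\gamma_0=16L$, then*

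$$K\le\min\{m,n\}+64\,\frac{Lr^3}{\varepsilon^2}.$$

*Proof* Assume (9). In the final run, let $n_j\le q$ be the number of singular values of $J(z_j)$ greater than $t_j$, counted with multiplicity. Suppose that level $j$ is safe, that $z_j$ is $(t_j,\tau_j)$-split, and that the algorithm does not stop at $z_j$. We claim that

$$n_j\ge1\qquad\text{and}\qquad n_{j+1}\le n_j-1. \tag{12}$$

By Lemma 2.5, $n_j\ge1$ and $\mu_j=t_j\sigma$, where $\sigma>t_j$ is the $n_j$-th largest singular value of $J(z_j)$. From (10) and Proposition 3.1,

$$t_{j+1}=2^{1-2j}t_j^2\sigma^2/\kappa^3\ge2^{1-2j}(t_j/\kappa)^3\sigma\ge2\sigma .$$

By Weyl's inequality, corresponding singular values of two matrices differ by at most the norm of their difference. Hence, by (2) and Proposition 3.2, the $n_j$-th singular value of $J(z_{j+1})$ is at most $\sigma+t_j/8<t_{j+1}$. This proves (12).

By Proposition 3.2, the claim applies at every level $j>j_0$ at which the algorithm does not stop. So the final run has at most $j_0+1+q$ steps. Proposition 3.3 now gives termination and the first bound.

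Let $\gamma_0=16L$. Then $\gamma=16A$ throughout, $N_r=0$, all levels are safe, and $N_o\le4\gamma=64A$. This suffices if there is no final run. Otherwise there are two cases.

If $t_0=1/(2f)$, then $z_0$ is $(t_0,\tau_0)$-split, with $e=0$ and $R=F(z_0)$. Thus (12) applies from level 0, and the run has at most $q$ steps.

If $t_0>1/(2f)$, then $f^3>1/(4\gamma)$. Proposition 3.3 gives $N_o/(4\gamma)+f^3\le1$, so $N_o+1\le64A$. The run has at most $q+1$ steps, and the bound follows again. □

The next result replaces the dimension by the depth of the initial Jacobian. It needs no bound on the iterates or on their Jacobians.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $d$ be the depth of $J(x_0)$. Then*

$$K\le d+129A+2\log_2\frac{16L}{\gamma_0}+9 .$$

*Proof* Assume (9), and put

$$\hat A=\max\{A,1\},\qquad j_1=\lceil6+\ell+\log_2\hat A\rceil .$$

We show that the final run has at most $j_1+d$ steps. We may assume that it exists and reaches level $j_1$. Note that $j_1>j_0$, because $j_0\le\ell$.

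By Proposition 3.1, $\log_2t_j\ge j(j+1)/2-1$. Since $j_1(j_1-3)/2\ge3j_1/2\ge9+\log_2\hat A$, we get

$$t_{j_1}\ge2^{2j_1+8}\hat A . \tag{13}$$

Next we bound the change in the Jacobian. The point $z_{j_0}$ is reached after $N\le128A+\ell\le128\hat A\,2^\ell$ accepted steps. Each has $\mu\ge\gamma_0\|F(x)\|$, so by (5) their squared lengths sum to at most $2/\gamma_0$. The Cauchy–Schwarz inequality gives

$$L^2\|z_{j_0}-x_0\|^2\le\frac{2NL^2}{\gamma_0}=\frac{NA\,2^\ell}{16}\le\big(3\hat A\,2^\ell\big)^2 .$$

For $j\ge j_1$, we combine this with (13) and Propositions 3.1 and 3.2 to obtain

$$\|J(z_j)-J_0\|\le3\hat A\,2^\ell+\sum_{i=j_0}^{j-1}\frac{t_i}8\le\frac{3t_j}8+\frac{t_j}8=\frac{t_j}2 . \tag{14}$$

We now prove by induction on $i\ge0$ that, if the run takes a step at level $j=j_1+i$, then $i<d$ and

$$t_j\ge2^{2j+7}\hat A\,\theta_i . \tag{15}$$

For $i=0$, inequality (15) is (13). Suppose that $\theta_i$ is defined, that (15) holds, and that a step is taken at level $j$. By Proposition 3.2, $\mu_j=t_j\sigma$ for a singular value $\sigma>t_j$ of $J(z_j)$. By (14) and Weyl's inequality, some $\sigma'\in\Sigma$ satisfies $|\sigma-\sigma'|\le t_j/2$. Hence

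$$\theta_i\le t_j/2<\sigma'\le2\sigma .$$

It follows that $i<d$ and $S(\theta_i)\le2\sigma$. Since $\gamma/a\le32\hat A$,

$$t_{j+1}=\frac{4^{1-j}t_j^2\sigma^2}{\gamma}\ge\frac{2^{2j+14}\hat A^2\,\theta_i^2S(\theta_i)^2}{\gamma}=2^{2j+14}\hat A^2\,\frac a\gamma\,\theta_{i+1}\ge2^{2j+9}\hat A\,\theta_{i+1}.$$

This is (15) for $i+1$, and the induction is complete.

Thus no step is taken at level $j_1+d$. Using Proposition 3.3 and $\log_2\hat A\le A$,

$$K\le128A+\ell+j_1+d\le d+129A+2\ell+7 .$$

Finally, $\ell=1+\log_2(16L/\gamma_0)$. □

## 5 Lower bounds for arbitrary algorithms

Fix $L,r,\varepsilon$ and $x_0$. Let $\mathcal P(J_0)$ be the class of maps that satisfy (2), $\|F(x_0)\|\le r$ and $J(x_0)=J_0$.

In this section an *algorithm* is any measurable rule that generates points $x^0=x_0,x^1,x^2,\dots$. Each point may depend on $J_0,L,r,\varepsilon$, on a random seed, and on the values of $F$ and of all its existing derivatives at the earlier points. Its cost $K$ is the first index $k$ for which $x^k$ is $\varepsilon$-stationary. We denote by $\mathcal N(J_0)$ the least $k$ such that some algorithm has $K\le k$ with probability at least $1/2$ for every $F\in\mathcal P(J_0)$.

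The hard instances place the linearization error of each step along a singular direction in which it is large enough to violate the stopping test.

**Proposition 5.1** *Assume (9). Suppose that singular values $\sigma_1,\dots,\sigma_p$ of $J_0$ and numbers $b_1,\dots,b_p$ satisfy*

$$b_1\ge1,\qquad\sigma_i\ge8\cdot4^i\,b_i\quad(i\le p),\qquad b_{i+1}\ge\frac{2^{4i+7}b_i^2\sigma_i^2}{a}\quad(i<p). \tag{16}$$

*Then for every algorithm there is a map $F\in\mathcal P(J_0)$, of class $C^\infty$ and having a zero, for which $K\ge p$ with probability at least $8/9$.*

*Proof* By (16), $2\le\sigma_1<\dots<\sigma_p$. After orthogonal changes of coordinates in $\mathbb R^n$ and $\mathbb R^m$, we may assume that $J_0$ is diagonal and that these are its first $p$ diagonal entries.

*The maps.* Fix a $C^\infty$ function $\varphi$ with compact support in $(-1/2,1/2)$, equal to 1 on $[-1/4,1/4]$, and with $|\varphi''|\le2^7$. To obtain one, mollify a $C^1$ piecewise quadratic function whose two transitions have length $1/5$ and second derivative $\pm100$. For integers $k_i\in\{1,\dots,4^i\}$ put

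$$w_i=\frac1{4^i\sigma_ib_i},\qquad\xi_i=k_iw_i,\qquad I_i=\Big(\xi_i-\frac{w_i}2,\ \xi_i+\frac{w_i}2\Big).$$

For each $i$, the $4^i$ possible intervals $I_i$ are disjoint and do not contain 0. Also $\sigma_i\xi_i\le1/b_i$. Define

$$\psi_i(u)=\sigma_{i+1}\xi_{i+1}\,\varphi\Big(\frac{u-\xi_i}{w_i}\Big),\qquad1\le i<p,$$

and

$$F_1(x)=\sigma_1(x_1-\xi_1),\qquad F_i(x)=\sigma_ix_i-\psi_{i-1}(x_{i-1}),\quad2\le i\le p .$$

For $i>p$ let $F_i(x)=(J_0x)_i$.

By (16), $|\psi_i''|\le2^7/(b_{i+1}w_i^2)\le a$, and hence $|\psi_i'|\le aw_i\le1$. The matrix $J(x)-J(y)$ is supported on one subdiagonal, so its norm is the largest absolute value of its entries. Therefore (2) holds. Moreover $J(0)=J_0$, $\|F(0)\|=\sigma_1\xi_1\le1$, and $F$ vanishes at $(\xi_1,\dots,\xi_p,0,\dots,0)$.

*The approximately stationary points.* Suppose that $\|g(x)\|\le1$. We have

$$g_p=\sigma_pF_p,\qquad g_i=\sigma_iF_i-\psi_i'(x_i)F_{i+1}\quad(i<p).$$

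Since $|\psi_i'|\le1$ and $\sigma_{i+1}\ge2$, backward induction gives $\sigma_i|F_i(x)|\le2$ for all $i\le p$. By (16),

$$|F_i(x)|/\sigma_i\le2/\sigma_i^2\le w_i/4 .$$

For $i=1$ this says that $|x_1-\xi_1|\le w_1/4$. Whenever $|x_i-\xi_i|\le w_i/4$ and $i<p$, we have $F_{i+1}(x)=\sigma_{i+1}(x_{i+1}-\xi_{i+1})$, so the same inequality holds for $i+1$. We conclude that

$$\|g(x)\|\le1\quad\Longrightarrow\quad x_p\in I_p . \tag{17}$$

*The information available.* Choose the $k_i$ uniformly and independently of each other and of the seed. Let $F^{[l]}$ be obtained from $F$ by replacing $\psi_i$ with 0 for all $i\ge l$. This map depends only on $k_1,\dots,k_l$.

Set $y^0=0$. For $1\le l<p$, let $y^l$ be the point that the algorithm proposes when its answers at $y^0,\dots,y^{l-1}$ come from $F^{[1]},\dots,F^{[l]}$, respectively. If the algorithm is undefined on this history, take $y^l=0$. Then $y^l$ depends only on the seed and on $k_1,\dots,k_l$.

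For $i>l$, the event $y^l_i\in I_i$ therefore has probability at most $4^{-i}$, and it is impossible when $l=0$. So, with probability at least $1-\sum_{i\ge2}(i-1)4^{-i}=8/9$,

$$y^l_i\notin I_i\qquad\text{for all }0\le l<i\le p . \tag{18}$$

On this event, $F$ and $F^{[l+1]}$ agree in a neighborhood of $y^l$ for each $l<p$. By induction, the points generated for $F$ itself are $x^l=y^l$ for $l<p$. By (17) and (18), none of them is 1-stationary, so $K\ge p$. Averaging over $(k_1,\dots,k_p)$ gives one fixed choice for which $K\ge p$ with probability at least $8/9$ over the seed. □

We can now match the two upper bounds of Sect. 4.

**Theorem 5.2** *Let $L,r,\varepsilon>0$ and $A=Lr^3/\varepsilon^2$.*

1. *For every $J_0\in\mathbb R^{m\times n}$, of depth $d$,*
$$d-2\le\mathcal N(J_0)\le d+129A+9 .$$
2. *For all $m,n\ge1$,*
$$\min\{m,n\}\le\sup_{J_0\in\mathbb R^{m\times n}}\mathcal N(J_0)\le\min\{m,n\}+64A .$$
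*In particular, the supremum equals $\min\{m,n\}$ if $A<1/64$.*

*Proof* The upper bounds are Theorems 4.2 and 4.1 with $\gamma_0=16L$. For the lower bounds assume (9).

In item 1 we may suppose that $p=d-2\ge1$. For $1\le i\le p$ take

$$\sigma_i=S(\theta_{i+1}),\qquad b_i=2^{-4i-11}\theta_{i+1}.$$

Lemma 2.7 gives $\theta_2\ge2^{16}$, so $b_1\ge1$. Next, $\sigma_i>\theta_{i+1}\ge8\cdot4^ib_i$. Finally, by (8),

$$b_{i+1}=2^{-4i-15}\,\theta_{i+1}^2\sigma_i^2/a=2^{4i+7}b_i^2\sigma_i^2/a .$$

Thus (16) holds, and Proposition 5.1 applies.

In item 2, take $p=q$ and define $b_i$ and $\sigma_i$ by equality in (16). Apply Proposition 5.1 to the $m\times n$ diagonal matrix with entries $\sigma_1,\dots,\sigma_q$. □

**Corollary 5.3** *Fix $L,r,\varepsilon$. The supremum of $\mathcal N(J_0)$ over all dimensions and all $J_0$ with $\|J_0\|r/\varepsilon\le B$ is $\log_4\log_2B+O(1)$ as $B\to\infty$. The implied constant depends only on $A$.*

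*Proof* Combine item 1 of Theorem 5.2 with both items of Lemma 2.7. □

**Remark 5.4** A term of order $A$ is also needed when $n$ is unrestricted, by a known reduction (compare [16, Theorem 17]). Consider functions $h$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$. By [3, Theorem 2], in sufficiently high dimension every randomized algorithm needs $\Omega(L\Delta/\eta^2)$ evaluations in the worst case to reach $\|\nabla h\|\le\eta$ with probability $1/2$. Take $\Delta=r/2$, $\eta=2\varepsilon/r$ and $F=r+h-h(0)$. Then $F\ge r/2$, so $\|g\|\le\varepsilon$ implies $\|\nabla h\|\le\eta$. This gives $\Omega(A)$ evaluations with $m=1$, and hence with $d\le1$.

## 6 Rules proportional to the residual

We return to the rules of [8]. For a fixed ratio $\mu/\|F\|\ge L$, their dependence on the Jacobian is at most linear. The following estimate is of the type found in [12, 13], stated here without a uniform bound on $J$.

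**Proposition 6.1** *Assume (2), $\|F(x_0)\|\le r$ and $\gamma\ge L$. Let $x_{i+1}=x_i+s(x_i,\gamma\|F(x_i)\|)$, with $F(x_i)\ne0$ for $i<k$. Then*

$$\min_{1\le i\le k}\|g(x_i)\|\le3\sqrt{\frac{2\gamma r^3}{k}}+\frac{\|J_0\|\,r}{k}.$$

*Proof* Write $s_i=x_{i+1}-x_i$. By Lemma 2.2, $\sum_{i<k}\|s_i\|^2\le2r/\gamma$. Hence $\|J(x_i)\|\le\|J_0\|+\sqrt{2\gamma rk}$ for $i\le k$, and some $i<k$ has $\|s_i\|^2\le2r/(\gamma k)$. Substitute these bounds into

$$\|g(x_{i+1})\|\le2\gamma r\|s_i\|+\tfrac\gamma2\|J(x_{i+1})\|\|s_i\|^2,$$

which follows from Lemmas 2.1 and 2.3. □

The second term cannot be dropped. In the example below the iterates follow a curved valley, and each step leaves a linearization error across it that keeps the gradient large.

**Theorem 6.2** *Fix $L,r,\varepsilon>0$ and $0<\delta\le D$. For every sufficiently large $B$ there is a quadratic map $F:\mathbb R^2\to\mathbb R^2$ that satisfies (2), $\|F(x_0)\|\le r$ and $\|J_0\|=B\varepsilon/r$, with $J_0$ of depth one, and has the following property. If*

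$$x_{k+1}=x_k+s(x_k,\mu_k),\qquad\delta\|F(x_k)\|\le\mu_k\le D\|F(x_k)\|,$$

*then for all $k\le\delta LB/(800D^2)$ the step from $x_k$ satisfies (4) and $\|g(x_k)\|>\varepsilon$.*

*Proof* Assume (9), which does not change $\delta L/D^2$. Write $x=(y,z)$ and let

$$F(y,z)=\Big(\frac12-cy,\ \ \frac12+Bz-\frac L2y^2\Big),\qquad c=\frac{10D}{\sqrt{LB}} .$$

Then (2) holds, $\|F(0)\|\le1$, and the singular values of $J_0$ are $c$ and $B$. For large $B$ the depth is one, and $\|g(0)\|\ge B/2>1$. Below, implied constants depend only on $L$, $\delta$ and $D$.

Consider a point with

$$0\le cy\le1/4,\qquad\|F(x)\|\le1, \tag{19}$$

and an admissible $\mu$. Then $F_1\ge1/4$, $\mu\in[\delta/4,D]$ and $1/(4D)\le F_1/\mu\le1/\delta$. Put $v=(JJ^T+\mu I)^{-1}F$, so that $s=-J^Tv$, $F+Js=\mu v$ and $\|v\|\le4/\delta$. The equations for $v$ are

$$(c^2+\mu)v_1+cLy\,v_2=F_1,\qquad cLy\,v_1+(L^2y^2+B^2+\mu)v_2=F_2 .$$

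The second gives $v_2=O(B^{-2})$, and the first then gives $v_1=F_1/\mu+O(B^{-1})$. Since $y/c\le1/(4c^2)=O(B)$, the first component of the step is

$$s_1=cv_1+Ly\,v_2=c\big(F_1/\mu+O(B^{-1})\big)\in\Big[\frac c{5D},\frac{2c}\delta\Big] \tag{20}$$

for large $B$. Also $F(x+s)=\mu v-(0,Ls_1^2/2)$. It follows that, for large $B$,

$$\|F(x+s)\|^2-\|F+Js\|^2=s_1^2\big(L^2s_1^2/4-L\mu v_2\big)=O(B^{-1})\,s_1^2\le\mu\|s\|^2 .$$

By (3), this is (4). The second component of the new gradient satisfies

$$|g_2(x+s)|=B\,|F_2(x+s)|\ge\frac{BLc^2}{50D^2}-O(B^{-1})=2-O(B^{-1})>1 .$$

By (4) and (20), the step does not increase $\|F\|$, and it increases $cy$ by an amount in $[0,2c^2/\delta]$. So (19) holds at $x_k$ for all $k\le\delta/(8c^2)=\delta LB/(800D^2)$, which completes the proof. □

Theorem 6.2 covers the algorithm of [8] with any safeguard $\delta>0$. Its parameters lie in an interval of the required form by [8, (11)], and (4) implies that its line search accepts the full step. On the same problems, Algorithm 1 with $\gamma_0=16L$ takes at most $2+64A$ steps, for every $B$.

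## 7 Final remarks

For residuals with a globally Lipschitz Jacobian, the worst-case cost of making the gradient small equals the depth of the initial Jacobian, up to an additive term $O(1+A)$. A large Jacobian is thus not expensive in itself. Each widely separated scale among its singular values costs one evaluation, and an LM method with an explicit rule achieves this count. Rules that keep the parameter between two positive multiples of the residual norm can instead pay in proportion to $\|J_0\|$.

The gain lies in the uniformity of the bounds. The order $\varepsilon^{-2}$ of the leading term is unchanged, as Remark 5.4 shows it must be in high dimension, and the constants multiplying $A$ have not been optimized. The analysis counts evaluations in exact arithmetic and takes $\varepsilon$ as an input. We have not tested the method numerically, and the effect of rounding errors and inexact linear solves on the corrections remains to be studied.
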